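# How large an energy gap keeps Langevin training safe?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a model is trained by Langevin dynamics with noise level $\sigma$ on a convex loss in $d$ dimensions, and a failure region lies a given height above the initial loss. We ask how large this energy gap must be to protect the region at every time. In units of $d\sigma^2/2$, the critical gap at equilibrium is known to be $1$. We prove that the trajectory has a universal critical gap $c_\star$ of its own, and that
$$1<c_\star<\tfrac{17}{16}.$$
Above $c_\star$, the in-set probability is exponentially small in $d$ at all times. This needs no burn-in, smoothness, strong convexity, or condition on the shape of the region. For a gap $v\ge1$ the probability is at most $(30ve^{-v})^d$, which is optimal apart from the constant $30$. Below $c_\star$, a run started at the minimizer can be in the failure region with probability exponentially close to one. This happens for losses with bounded condition number whose equilibrium is concentrated far below the region.

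## 1. Introduction

We model noisy gradient training on a loss $J:\mathbb R^d\to[0,\infty)$ by
$$dQ_t=-\nabla J(Q_t)\,dt+\sigma\,dW_t .$$
Let $\nu_t$ be the law of $Q_t$, let $\pi$ be the Gibbs measure, and let $Q_\star$ be a minimizer, with $J(Q_\star)=0$. Oberman [1] studies the mass $\nu_t(\mathcal A_H)$ of a failure region that satisfies an energy-gap hypothesis,
$$\mathcal A_H\subseteq\{J\ge\psi(\alpha)\}.$$
He observes that this mass can *swell* far above both its initial and its equilibrium value. His bounds control the swelling through a burn-in, a bounded initial density ratio, or the shape of the region.

### The energy gap

In [1] the gap is used only to bound $\pi(\mathcal A_H)$. In the basic swelling example there, the run starts above the failure region and falls through it, which no gap can prevent. The opposite situation suggests a question.

*If training starts below the failure region, how large must the gap be to keep it out at every time? Is the gap that always suffices at equilibrium enough?*

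### Uphill swelling

For a quadratic loss started at $Q_\star$, the law of $J(Q_t)$ increases stochastically to its equilibrium law, so the equilibrium bound holds at all times. For general convex losses this fails badly. The run can climb to a high loss and then return almost to zero. It can even climb above the mean loss of every convex equilibrium of the same dimension and noise level, although by less than one part in sixteen.

### What this paper proves

Define
$$c_\star:=\sup\ \frac{\mathbb E[J(Q_t)\mid Q_0=x]-J(x)}{d\sigma^2/2},$$
where the supremum is over all dimensions, convex losses, starting points and times.

1. A **ceiling on the mean loss**: $c_\star<17/16$ (Theorem 5.2).
2. A **dynamic mass bound**: any gap above $c_\star$ makes the in-set probability exponentially small in $d$, uniformly in time. Large gaps give the full Arrhenius exponent (Theorem 6.2).
3. **Sharpness**: $c_\star>1$ (Theorem 7.1), and every gap below $c_\star$ can fail, even from the minimizer and under the two-sided Hessian bounds of [1] (Theorem 7.2).

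### 1.1. Notation

Rescaling $Q$ by $\sqrt2/\sigma$ and $J$ by $2/\sigma^2$ changes neither time nor Hessians. We therefore take $\sigma^2=2$ from now on, so that the unit of loss is $d$.

For a probability measure $\mu$, write $E(\mu)=\int J\,d\mu$ for its mean loss and $S(\mu)=-\int\mu\log\mu\,dq$ for its entropy. Relative entropy is $H(\cdot\,|\,\cdot)$, and $W_2$ is the quadratic Wasserstein distance. Along the trajectory,
$$u_t=\nu_t/\pi,\quad f_t=\log u_t,\quad E_t=E(\nu_t),\quad S_t=S(\nu_t),\quad I_t=\int|\nabla f_t|^2d\nu_t .$$

## 2. Related work and positioning

### The object controlled

The equilibrium law of a convex loss is well understood, through work of Klartag and Milman [2], Bobkov and Madiman [3], and Fradelizi, Madiman and Wang [4]. Section 4 recalls the bound we compare against.

At finite times, the usual route assumes $mI\preceq\nabla^2J\preceq LI$, bounds $|Q_t-Q_\star|$, and converts distance to loss. It needs a gap of order $dL/m$ and loses a factor $m/L$ in the Arrhenius exponent, as does the barrier estimate in [1, §4.1].

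For merely convex losses, Itô's formula bounds the *time average* of $E_t$ by $d+|x-Q_\star|^2/(2t)$; see [5]. Passing from averages to a fixed time is a real obstacle. For the discrete stochastic subgradient method with general bounded noise it costs an unbounded factor, even in the plane [6]. We know of no earlier determination of the fixed-time threshold for Langevin dynamics, and of no earlier example that exceeds the equilibrium one.

### Structure of the bound

The tools are known ones.

- The functional in Lemma 5.1 is a variant of the functional $t^2I+2tH+W_2^2$ of Otto and Villani [7].
- Keeping the trace of the Hessian in the Bochner formula is the device of Li and Yau [8] and of Villani's proof of the concavity of entropy power [9].
- The dimensional transport inequality is due to Bolley, Gentil and Guillin [10], the work closest to ours in technique. They apply such inequalities to entropy smoothing and contraction for the Fokker–Planck equation.
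- Lemma 6.1 is a form of local hypercontractivity [11]. Salez [12] applied a local functional inequality to $f_t$ itself in his work on cutoff. Conditioning on the bad set is Marton's argument [13].
- Convex gradient flows are known to be able to spiral [14]. Section 7 uses an elementary flow that turns back.

### What is not improved

Our bounds use only the height of the failure region. They say nothing about a region that is rare for another reason, such as small angular size. The bounds of [1] remain the tool for those regions.

### Scope and limitations

Time is continuous, the noise is isotropic, and the loss is convex. We do not find the exact value of $c_\star$. The margin above $1$ supplied by our example is very small, and we have not optimized the numerical constants.

## 3. Setup

### The dynamics

A *loss* is a finite convex function $J$ that attains its minimum value $0$. Where $J$ is not differentiable, $\nabla J$ denotes a measurable choice of subgradient. The drift is then locally bounded and monotone. Hence
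$$dQ_t=-\nabla J(Q_t)\,dt+\sqrt2\,dW_t$$
has a unique global strong solution, and the distance between two solutions driven by the same noise is nonincreasing. Unless stated otherwise, $Q_0=x$ is deterministic. When $e^{-J}$ is integrable, $\pi\propto e^{-J}$.

### Regular losses

Call a loss *regular* if it is smooth, strongly convex, and equal to an isotropic quadratic outside a compact set.

For a regular loss, Girsanov's formula writes $\nu_t(q)$ as an Ornstein–Uhlenbeck transition density times an expectation over the Ornstein–Uhlenbeck bridge from $x$ to $q$. The bridge is affine in $q$, and the perturbation is smooth with compact support. So on bounded time intervals the second factor, its reciprocal and its $q$-derivatives are bounded. This justifies the differentiations and integrations by parts below. It also shows that $u_t$ is bounded for each $t>0$, and that
$$I_t=O(1/t),\qquad S_t=O(|\log t|)\qquad(t\downarrow0).\tag{3.1}$$

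**Lemma 3.1 (approximation).**

(a) *Let losses $J_j$ converge locally uniformly to a loss $J$, and let $x_j\to x$. With common noise, $J_j(Q^j_t)\to J(Q_t)$ almost surely. In particular, $\mathbb EJ(Q_t)\le\liminf_j\mathbb EJ_j(Q^j_t)$.*

(b) *Every loss is a locally uniform limit of regular losses whose minimizers converge to any prescribed minimizer $Q_\star$.*

*Proof.* (a) The subgradient inequality gives
$$\tfrac12\tfrac{d}{dt}|Q_t-Q^j_t|^2\le (J-J_j)(Q^j_t)+(J_j-J)(Q_t).$$
On a bounded time interval, both paths stay in a compact set independent of $j$ until their distance reaches $1$. There the right side tends to zero uniformly, so the paths converge. Fatou's lemma gives the last claim.

(b) Translate so that $Q_\star=0$. Mollify $J$ at a sufficiently small scale and add $|q|^2/j$. On the ball of radius $j+2$, take a smoothed maximum with $K_j(|q|^2-(j+1)^2)$. For large $K_j$ this changes nothing on the ball of radius $j$, and it gives the quadratic near the sphere of radius $j+2$. Extend by the quadratic and subtract the minimum. ∎

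Thus $c_\star$ may be computed over regular losses, and it suffices to prove Theorems 5.2 and 6.2 for them.

## 4. Static mass bound: the critical gap at equilibrium

**Proposition 4.1 (known; see [2, 4]).** *If $e^{-J}$ is integrable, then $\pi(J\ge vd)\le(e\,v\,e^{-v})^d$ for $v\ge1$.*

*Proof.* Take $Q_\star=0$. For $0<\beta\le1$, convexity gives $J(\beta q)\le\beta J(q)$, so $\int e^{(1-\beta)J}d\pi\le\beta^{-d}$. Apply Markov's inequality with $\beta=1/v$. ∎

If $J$ is a norm, its law under $\pi$ is Gamma with shape $d$. So the exponent is exact, and the critical gap at equilibrium is $1$.

## 5. The mean loss along the trajectory

### 5.1. The common machinery

Let $J$ be regular. The Fokker–Planck equation is $\partial_t\nu_t=\nabla\cdot(\nu_t\nabla f_t)$. Integration by parts gives
$$E_t'-S_t'=-I_t,\qquad S_t'=-\int\Delta f_t\,d\nu_t .\tag{5.1}$$
The Bakry–Émery identity [15, §5.7], convexity and Cauchy–Schwarz give
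$$I_t'=-2\int\big(\|\nabla^2f_t\|_{\rm HS}^2+\nabla f_t\cdot\nabla^2J\,\nabla f_t\big)d\nu_t\le-\frac2d(S_t')^2 .\tag{5.2}$$

Let $\mu$ have a smooth density, finite entropy and finite second moment, and let $\mathcal T$ be the Brenier map from $\nu_t$ to $\mu$. The dimensional transport inequality [10, Lemma 2.5] states that
$$d\,e^{(S(\mu)-S_t)/d}\le d+E(\mu)-E_t-\int(\mathcal T(q)-q)\cdot\nabla f_t\,d\nu_t .\tag{5.3}$$
It also holds for $\mu=\delta_z$, with $\mathcal T\equiv z$ and $S(\mu)=-\infty$, because
$$\int(q-z)\cdot\nabla f_t\,d\nu_t=\int(q-z)\cdot\nabla J\,d\nu_t-d\ge E_t-J(z)-d .$$

The integral in (5.3) has absolute value at most $W_2(\nu_t,\mu)\sqrt{I_t}$. For almost every $t$ it equals $\frac12\frac d{dt}W_2^2(\nu_t,\mu)$, and the curve $\nu_t$ has $W_2$-speed at most $\sqrt{I_t}$ [16, Theorems 8.4.7 and 8.3.1].

**Lemma 5.1 (Lyapunov inequality).** *Fix $t>0$ and let $\mu$ be as above or a point mass. Put*
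$$\theta(s)=(S_t-S_{st})/d\quad(0<s\le1),\qquad\lambda=e^{(S(\mu)-S_t)/d}.$$
*Then*
$$t^2I_t+2t\big(E_t-E(\mu)\big)+W_2^2(\nu_t,\mu)\le W_2^2(\delta_x,\mu)+2td\int_0^1\big(1+\theta-\lambda e^\theta-s^2\theta'^2\big)ds .$$

*Proof.* For $0<\tau\le t$ let
$$\Phi(\tau)=\tau^2I_\tau+2\tau\big(E_\tau-E(\mu)+S_t-S_\tau\big)+W_2^2(\nu_\tau,\mu).$$
In $\Phi'$, the terms $\pm2\tau I_\tau$ cancel by (5.1). After applying (5.3), the terms $\pm2(E_\tau-E(\mu))$ cancel too. With (5.2), this leaves
$$\Phi'(\tau)\le-\frac{2\tau^2}d(S_\tau')^2+2(S_t-S_\tau)+2d-2d\,e^{(S(\mu)-S_\tau)/d}.$$
By (3.1), $\Phi(0+)=W_2^2(\delta_x,\mu)$. Integrate and substitute $\tau=st$. ∎

The unknown entropy profile $\theta$ can be eliminated. For $\omega\in L^2(0,1)$ put $\bar\omega(s)=s^{-1}\int_0^s\omega$. Since $\theta(1)=0$, and $\theta$ grows at most logarithmically at $0$, integration by parts gives
$$\int_0^1(\omega\theta-s^2\theta'^2)\,ds=\int_0^1(-\bar\omega\,s\theta'-s^2\theta'^2)\,ds\le\frac14\int_0^1\bar\omega^2\,ds.\tag{5.4}$$

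### 5.2. The ceiling

**Theorem 5.2 (ceiling on the mean loss).** *For every loss, all $x,z\in\mathbb R^d$ and all $t>0$,*
$$\mathbb EJ(Q_t)\le J(z)+\frac{|x-z|^2}{4t}+\frac98\,d,\tag{5.5}$$
$$\mathbb EJ(Q_t)\le J(x)+\Big(1+\frac{49}{800}\Big)d .\tag{5.6}$$
*In particular $c_\star<17/16$.*

*Proof. Step 1 (comparison with a point).* Put $r^2=\mathbb E|Q_t-z|^2$. Apply Lemma 5.1 with $\mu=\delta_z$, so that $\lambda=0$, and use (5.4) with $\omega=1$:
$$t^2I_t+2t\big(E_t-J(z)\big)+r^2\le|x-z|^2+\tfrac52\,td .\tag{5.7}$$
Inequality (5.3) with the same $\mu$ gives
$$E_t-J(z)-d\le r\sqrt{I_t}.\tag{5.8}$$
Therefore $t^2I_t+r^2\ge2t(E_t-J(z)-d)$. Inserting this in (5.7) proves (5.5).

*Step 2 (comparison with a dilation).* Take $z=x$ and write $E_t-J(x)=(1+w)d$. Let $\mu$ be the law of $x+\lambda(Q_t-x)$, where $0<\lambda<1/2$. Then $S(\mu)=S_t+d\log\lambda$, so this is the $\lambda$ of Lemma 5.1. Dilations are optimal transport maps and $J$ is convex, so
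$$W_2(\delta_x,\mu)=\lambda r,\qquad W_2(\nu_t,\mu)=(1-\lambda)r,\qquad E_t-E(\mu)\ge(1-\lambda)(1+w)d .$$
By (5.8),
$$t^2I_t+(1-2\lambda)r^2\ge2t\sqrt{1-2\lambda}\;wd .$$
Dividing Lemma 5.1 by $2td$, we obtain
$$\big(1-\lambda+\sqrt{1-2\lambda}\big)\,w\le\int_0^1\big(\theta-\lambda(e^\theta-1)-s^2\theta'^2\big)ds .\tag{5.9}$$

*Step 3 (the constant).* Choose $\lambda=4/9$, so that the left side of (5.9) is $8w/9$. Let $g(s)=s^{-1/6}$. The tangent-line bound $e^\theta\ge g(1+\theta-\log g)$ bounds the right side by
$$\int_0^1\big((1-\lambda g)\theta-s^2\theta'^2\big)ds+\lambda\int_0^1(g\log g-g+1)\,ds .$$
The last integral equals $1/25$. For $\omega=1-\lambda g$ we have $\bar\omega=1-\frac8{15}s^{-1/6}$ and $\int_0^1\bar\omega^2=11/75$. By (5.4),
$$\frac89\,w\le\frac{11}{300}+\frac4{225}=\frac{49}{900},$$
which is (5.6). ∎

## 6. Dynamic mass control along the trajectory

To pass from means to probabilities, we compare the law conditioned on failure with the unconditioned law at an earlier time.

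### 6.1. Comparison with an earlier time

For a regular loss and a deterministic start, the local logarithmic Sobolev inequality [15, Theorem 5.5.2] and the Otto–Villani theorem [17] give
$$H(\mu|\nu_t)\le t\int\Big|\nabla\log\frac{\mu}{\nu_t}\Big|^2d\mu,\qquad W_2^2(\mu,\nu_t)\le4t\,H(\mu|\nu_t).\tag{6.1}$$

**Lemma 6.1 (entropy comparison).** *Let $J$ be regular, $\gamma>0$ and $t_0=t/(1+\gamma)$. If $\mu/\nu_t$ is bounded, then*
$$H(\mu|\pi)\le H(\nu_{t_0}|\pi)+(1+1/\gamma)\,H(\mu|\nu_t).$$

*Proof.* For $p>1$ let $R(s,p)=\frac1{p-1}\log\int u_s^p\,d\pi$, and let $\tilde\nu$ be the probability measure proportional to $u_s^p\pi$. Differentiation and (6.1) give
$$\partial_sR=-p\int|\nabla f_s|^2d\tilde\nu,\qquad \partial_pR=\frac{H(\tilde\nu|\nu_s)}{(p-1)^2}\le s\int|\nabla f_s|^2d\tilde\nu .$$
Hence $s\mapsto R(s,s/t_0)$ is nonincreasing for $s>t_0$. Its limit at $t_0$ is $H(\nu_{t_0}|\pi)$. At $s=t$ this says
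$$\log\int e^{\gamma f_t}d\nu_t\le\gamma H(\nu_{t_0}|\pi).$$
The variational formula for entropy now gives $\int f_t\,d\mu\le H(\nu_{t_0}|\pi)+H(\mu|\nu_t)/\gamma$. Add $H(\mu|\nu_t)$ to both sides. ∎

### 6.2. The energy-gap theorem

**Theorem 6.2 (mass control from the gap alone).** *For every loss, every start $x$, and all $t>0$, $0<\varepsilon\le1$ and $v\ge1$:*

(a) $\ \mathbb P\big(J(Q_t)\ge J(x)+(c_\star+\varepsilon)d\big)\le e^{-\varepsilon^4d/1024}$;

(b) $\ \mathbb P\big(J(Q_t)\ge J(x)+vd\big)\le(30\,v\,e^{-v})^d$;

(c) $\ \mathbb P\big(J(Q_t)\ge|x-Q_\star|^2/t+(\tfrac98+\varepsilon)d\big)\le e^{-\varepsilon^4d/1024}$.

Part (b) is Proposition 4.1 at every finite time, with $30$ in place of $e$. Part (c) covers runs that start above the failure region.

*Proof.* By Lemma 3.1 and continuity of the bounds in $\varepsilon$ and $v$, we may take $J$ regular. In (b) we may assume $v\ge2$, since the bound exceeds $1$ on $[1,2]$.

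Each event has the form $A=\{J\ge\ell+vd\}$. Here $\ell=J(x)$ in (a) and (b), and $\ell=|x-Q_\star|^2/t$ in (c). In (a) we set $v=c_\star+\varepsilon$, and in (c) we set $v=9/8+\varepsilon$. Write $\nu_t(A)=e^{-kd}$, where $0<k<\infty$.

*Step 1 (the earlier time).* Fix $\gamma>0$, with $\gamma\le1$ in case (c), and put
$$t_0=\frac t{1+\gamma},\qquad\eta=\frac{E_{t_0}-\ell}d,\qquad b=\frac{t_0I_{t_0}}d,\qquad\rho=v-\eta .$$
Apply (5.7) at time $t_0$, with $z=x$ in (a) and (b), and with $z=Q_\star$ in (c), where $t_0\ge t/2$. In each case
$$b\le\tfrac52-2\eta .\tag{6.2}$$
We have $\eta\le c_\star$ in (a) and (b), and $\eta\le9/8$ in (c) by (5.5). So $\rho>0$ always, and $\rho\ge\varepsilon$ in (a) and (c).

*Step 2 (one inequality for all three parts).* Let $\mu/\nu_t$ be smooth, positive and bounded. Put $k_\mu=H(\mu|\nu_t)/d$ and $\rho_\mu=(E(\mu)-E_{t_0})/d$. The Fisher information is nonincreasing, so (6.1) and the triangle inequality give
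$$W_2(\nu_{t_0},\mu)\le\gamma t_0\sqrt{I_{t_0}}+2\sqrt{t\,k_\mu d}.$$
Since $H(\cdot|\pi)$ equals $E-S$ up to a constant, Lemma 6.1 reads
$$\rho_\mu\le(1+1/\gamma)k_\mu+\big(S(\mu)-S_{t_0}\big)/d .$$
Bounding the entropy difference by (5.3) at time $t_0$ yields
$$\rho_\mu-\log\Big(1+\rho_\mu+\gamma b+2\sqrt{(1+\gamma)bk_\mu}\Big)\le(1+1/\gamma)k_\mu .$$
Let $\mu/\nu_t$ converge boundedly and almost everywhere to $\mathbf 1_A/\nu_t(A)$. Then $k_\mu\to k$, and $\rho_\mu$ converges to a number at least $\rho$. The left side is increasing in $\rho_\mu\ge0$, so
$$\rho-\log\Big(1+\rho+\gamma b+2\sqrt{(1+\gamma)bk}\Big)\le(1+1/\gamma)k .\tag{6.3}$$

*Step 3 (parts (a) and (c)).* We may assume $k\le1$. Choose $\gamma=\sqrt k$. The quadratic loss shows that $c_\star\ge1/2$, so $v\ge1/2$, and (6.2) gives $b\le2(1+\rho)$. The argument of the logarithm in (6.3) is therefore at most $(1+\rho)(1+6\sqrt k)$. The right side is at most $2\sqrt k$. Hence
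$$\varepsilon^2/4\le\varepsilon-\log(1+\varepsilon)\le\rho-\log(1+\rho)\le8\sqrt k,$$
so $k\ge\varepsilon^4/1024$.

*Step 4 (part (b)).* We may assume $k\le v$. Choose $\gamma=v$ and put $a=5/4-\eta\ge0$. Then $b\le2a$ and $\rho=v-5/4+a$. Since $2\sqrt{(1+v)bk}\le1+v+bv$ and $v\ge2$, the argument of the logarithm in (6.3) is at most
$$2v+\tfrac34+a+4av\le v\big(\tfrac52+\tfrac92a\big)\le3v\,e^a .$$
The right side of (6.3) is at most $k+1$. Thus $k\ge v-9/4-\log(3v)$, and $3e^{9/4}<30$. ∎

### 6.3. The combined safety bound

Let $\nu_0$ be any initial law and let $\mathcal A_H\subseteq\{J\ge\psi(\alpha)\}$. Conditioning on $Q_0$ in Theorem 6.2(a) gives
$$\sup_{t\ge0}\nu_t(\mathcal A_H)\le\nu_0\big(J>\psi(\alpha)-(c_\star+\varepsilon)d\big)+e^{-\varepsilon^4d/1024}.$$
For smooth losses, the gap also keeps the whole path out for exponentially long times.

**Corollary 6.3 (never entering).** *If $J\in C^2$ and $\nabla^2J\preceq LI$, then for $0<\varepsilon\le1$,*
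$$\mathbb P\Big(\sup_{t\le T}J(Q_t)\ge J(x)+(c_\star+2\varepsilon)d\Big)\le2\Big(1+\frac{2LT}\varepsilon\Big)e^{-\varepsilon^4d/1024}.$$

*Proof.* The generator maps $e^J$ to $(\Delta J)e^J\le Ld\,e^J$, so $e^{J(Q_t)-Ldt}$ is a supermartingale. On an interval of length $\varepsilon/(2L)$, the loss therefore rises by $\varepsilon d$ above its initial value with probability at most $e^{-\varepsilon d/2}$. Cover $[0,T]$ by such intervals and apply Theorem 6.2(a) at their left endpoints. ∎

By reversibility, the tail bound also controls the overshoot factor $\nu_t(A)/\nu_0(A)$, which [1, §7] studies for quadratic losses.

**Corollary 6.4 (overshoot from a hot start).** *Let $e^{-J}$ be integrable and $\nu_0\propto e^{-\beta J}$, with $0<\beta<1$. For every measurable $A$ and every $t$,*
$$\nu_t(A)\le2\cdot30^d\,\beta^{-d-1}\,\nu_0(A).$$

*Proof.* By reversibility, $\nu_t(x)/\nu_0(x)=\mathbb E_x\,e^{(1-\beta)(J(Q_t)-J(x))}$. By Theorem 6.2(b), this is at most
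$$e^d+\int_d^\infty(30y/d)^de^{-\beta y}dy\le e^d+30^d\beta^{-d-1}.\qquad∎$$

For a norm, $\pi/\nu_0$ equals $\beta^{-d}$ at the origin, so the exponent of $\beta$ is within one of the best possible.

## 7. Sharpness and worked example: swelling uphill

### 7.1. The equilibrium gap is not enough

**Theorem 7.1 (overshoot).** *There is a loss on some $\mathbb R^d$ whose run from the minimizer has $\mathbb EJ(Q_t)>d$ at some time. Hence $c_\star>1$.*

*Proof. Step 1 (reduction).* Suppose $J$ is positively homogeneous of degree one and $Q_0=0$. Then $q\cdot\nabla J=J$, and Itô's formula gives
$$\mathbb E|Q_t|^2=2\int_0^t(d-E_s)\,ds .$$
It suffices to find such a loss for which $\mathbb E|Q_t|^2$ fails to be nondecreasing.

*Step 2 (a planar flow that turns back).* On $\mathbb R^2$ let
$$h(\xi)=\max\{\xi_1+2|\xi_2|,\ 4|\xi_2|-\xi_1\}\ge0 .$$
This is the maximum of $p\cdot\xi$ over the four vectors $p=(1,\pm2),(-1,\pm4)$. Let $\xi(t)$ be the piecewise linear path through
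$$\xi(0)=\xi^0:=(0,5),\qquad\xi(1)=(1,1),\qquad\xi(\tfrac32)=(\tfrac12,0),\qquad\xi(t)=0\ \ (t\ge2).$$
On the four pieces, $-\xi'$ equals $(-1,4)$, $(1,2)$, $(1,0)$ and $0$. Each is a subgradient of $h$ along its piece, so $\xi$ is the gradient flow of $h$. Its distance from $\xi^0$ is $\sqrt{101}/2>5$ at time $3/2$, and $5$ for $t\ge2$.

*Step 3 (the loss).* Fix $\Lambda=400$. For $(y,z)\in\mathbb R^2\times\mathbb R^n$ define
$$J(y,z)=n|z|+\Lambda\,h\big(y+\Lambda|z|\,\xi^0\big)=\max_p\big\{\Lambda\,p\cdot y+(n+\Lambda^2p\cdot\xi^0)|z|\big\}.$$
Since $|p\cdot\xi^0|\le20$, this is convex for $n\ge20\Lambda^2$. It is nonnegative, homogeneous of degree one, and zero at the origin. Write $Q_t=(Y_t,Z_t)$ and $R_t=|Z_t|$. The drifts of $Y$ and $Z$ are $-\Lambda p_t$ and $-(n+b_t)Z_t/R_t$, where
$$p_t\in\partial h(Y_t+\Lambda R_t\xi^0),\qquad|b_t|\le20\Lambda^2 .$$

*Step 4 (the radius is pinned at one).* The function $\frac23|z|^3-|z|^2$ is $C^2$ and at least $-1/3$. Along the process, its drift is
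$$-2n(R_t-1)^2+2R_t-2b_tR_t(R_t-1)\le-n(R_t-1)^2+C$$
for large $n$, with $C$ independent of $n$. Therefore
$$\int_0^3\mathbb E(R_t-1)^2dt=O(1/n).\tag{7.1}$$

*Step 5 (the planar part follows the flow).* Put $y(t)=\Lambda(\xi(t)-\xi^0)$. Then $y'=-\Lambda\bar p_t$ with $\bar p_t\in\partial h(y(t)+\Lambda\xi^0)$. Monotonicity of $\partial h$ gives
$$-\Lambda(p_t-\bar p_t)\cdot(Y_t-y(t))\le\Lambda^2(R_t-1)(p_t-\bar p_t)\cdot\xi^0\le40\Lambda^2|R_t-1| .$$
By Itô's formula and (7.1), $\mathbb E|Y_t-y(t)|^2\le4t+o(1)$ uniformly on $[0,3]$ as $n\to\infty$. For large $n$, the triangle inequality in $L^2$ now gives
$$\big(\mathbb E|Q_{3/2}|^2\big)^{1/2}\ge200\sqrt{101}-\sqrt6-o(1)>2007,$$
$$\Big(\int_2^3\mathbb E|Q_t|^2dt\Big)^{1/2}\le2000+\sqrt{12}+1+o(1)<2005 .$$
So $\mathbb E|Q_t|^2$ is not nondecreasing, and $E_t>d=n+2$ for some $t\in(3/2,3)$. ∎

### 7.2. Every subcritical gap fails

**Theorem 7.2 (sharpness of the critical gap).** *Let $0<c<c_\star$ and $\varepsilon>0$. There are $m,L,T,a>0$ with the following property. For every large $d$, some smooth loss on $\mathbb R^d$ with $mI\preceq\nabla^2J\preceq LI$ satisfies*
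$$\mathbb P\big(J(Q_T)>cd\ \big|\ Q_0=Q_\star\big)\ge1-e^{-ad},\qquad\pi(J>\varepsilon d)\le e^{-ad}.$$

*Proof. Step 1 (moving the start to a minimizer).* Fix $c'\in(c,c_\star)$. By Lemma 3.1, there are a regular loss $V$ on some $\mathbb R^n$, a start, and a time $t_1$ with $E_{t_1}-E_0>c'n$. Let $m_0$ be a strong convexity constant of $V$. Let $t_0$ minimize $E_t$ on $[0,t_1]$, so that $E_{t_1}-E_{t_0}>c'n$.

Take $N$ independent copies of this run. Together they form the Langevin process $\mathbf Q$ of the summed loss $\mathbf V$ on $\mathbb R^{nN}$. Fix $\delta>0$. By the law of large numbers in $C[0,t_1]$, with probability tending to one as $N\to\infty$,
$$\sup_{t\le t_1}|\mathbf V(\mathbf Q_t)-NE_t|<\delta N,\qquad|\nabla\mathbf V(\mathbf Q_{t_1})|^2\le CN,\tag{7.2}$$
where $C$ does not depend on $N$ or $\delta$.

Put $\ell=N(E_{t_0}-\delta)$ and $U=\max(\mathbf V,\ell)$. Let $\mathbf x$ be the minimizer of $U$ nearest to $\mathbf Q_{t_0}$. Let $\mathbf Q'$ follow the dynamics of $U$ from $\mathbf x$, starting at time $t_0$ and using the same noise.

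On the event (7.2) we have $\mathbf V(\mathbf Q_t)>\ell$, so $\mathbf Q$ also follows the dynamics of $U$. Moreover $\mathbf V(\mathbf x)=\min U\ge\ell$, and $\mathbf V\ge\mathbf V(\mathbf x)$ on the segment from $\mathbf x$ to $\mathbf Q_{t_0}$. Strong convexity then gives
$$\tfrac{m_0}2|\mathbf Q_{t_0}-\mathbf x|^2\le\mathbf V(\mathbf Q_{t_0})-\mathbf V(\mathbf x)\le2\delta N .$$
The distance between $\mathbf Q$ and $\mathbf Q'$ does not increase. Using the tangent plane of $\mathbf V$ at $\mathbf Q_{t_1}$, we obtain on (7.2)
$$U(\mathbf Q'_{t_1})-\min U\ge N\Big(E_{t_1}-E_{t_0}-2\delta-2\sqrt{C\delta/m_0}\Big)\ge c'nN,$$
provided $\delta$ was chosen small.

The left side is always nonnegative. For large $N$ its mean therefore exceeds $cD$, where $D=nN+1$. Since $\mathbf x$ is independent of the later noise, the same holds from some deterministic minimizer of $U$. Put $T=t_1-t_0$. By Lemma 3.1 and a translation, there is a regular loss $J_1$ on $\mathbb R^{D-1}$, minimized at $0$, whose run from $0$ has $\mathbb EJ_1(Q_T)>cD$.

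*Step 2 (lowering the equilibrium).* Add one coordinate and set
$$J_2(q,y)=\big(J_1(q)-\zeta y\big)_++(y-B)_+,\qquad\zeta,B>0 .$$
This is a coercive loss on $\mathbb R^D$, minimized at the origin. It converges locally uniformly to $J_1(q)$ as $\zeta\to0$ and $B\to\infty$. By Lemma 3.1 we may fix $\zeta$ so that its mean loss at time $T$ exceeds $cD$ for all large $B$.

Fix $\beta>0$ and consider $\int e^{-\beta(J_1(q)-v)_+}dq$. It decays exponentially as $v\to-\infty$. Since $J_1$ is quadratic at infinity, it is asymptotic to $C_1v^{(D-1)/2}$ as $v\to+\infty$, with $C_1$ independent of $\beta$. Hence
$$\int e^{-\beta J_2}\sim C_2B^{(D+1)/2}\qquad(B\to\infty),$$
with $C_2$ independent of $\beta$. Comparing $\beta=1/2$ with $\beta=1$ shows that $\int e^{J_2/2}d\pi\to1$.

Fix a large $B$, and let $J_3$ be a close regular approximation of $J_2$ from Lemma 3.1. Started at its minimizer, it satisfies
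$$\mathbb EJ_3(Q_T)>cD,\qquad\int e^{J_3/2}d\pi<e^{\varepsilon D/4}.\tag{7.3}$$
The first inequality follows from Lemma 3.1(a). The second follows by dominated convergence: convex functions converging locally uniformly to a coercive one eventually share a lower bound $a_0|q|-b_0$ with $a_0>0$.

*Step 3 (tensorization).* On $\mathbb R^d$, let $J$ be the sum of $\lfloor d/D\rfloor$ copies of $J_3$, plus $\frac12|q|^2$ in the remaining coordinates. Its Hessian bounds do not depend on $d$. Both at time $T$ and at equilibrium, the summands are independent and nonnegative. Chernoff's bound and (7.3) give the two claims. ∎

**Remark 7.3 (where the swelling happens).** Take $\varepsilon<1<c<c_\star$ and $\mathcal A_H=\{J>cd\}$. This gap makes the equilibrium mass exponentially small for every convex loss, yet the run in Theorem 7.2 is in $\mathcal A_H$ at time $T$ with overwhelming probability. In particular, the constant $30$ in Theorem 6.2(b) cannot be lowered to $e$.

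The region also lies off the transport path from $\nu_0$ to $\pi$. By convexity, every displacement interpolant between $\delta_{Q_\star}$ and $\pi$ gives mass at most $e^{-ad}$ to $\{J>\varepsilon d\}$.

## 8. Summary

For convex losses, an energy gap protects the trajectory once it exceeds the initial loss by more than $c_\star d\sigma^2/2$, where $1<c_\star<17/16$. The protection is exponential in the dimension and uniform in time, and it does not depend on the condition number or on the shape of the failure region. Every smaller gap can fail with overwhelming probability, including some gaps that are safe at equilibrium for all convex losses. The exact value of $c_\star$ remains open.
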